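# Sharp duality gaps for Markov chain approximations of constrained drift control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case order of the duality gap created by discretizing a stochastic optimal control problem with $m$ expectation constraints on the final state. The control acts on the drift of a non-degenerate diffusion in $\mathbb R^n$ with bounded Lipschitz coefficients. The scheme is an aperiodic lattice chain with time step $h$ and space step proportional to $\sqrt h$. The terminal data are only bounded, so that probability constraints are covered.

For strictly feasible levels, the gap is governed by the expected number $G$ of visits of the underlying random walk to its starting point. It is $O(h^2)$ if $G>m+1$, which always holds for $n\le2$, and $O(h^{3/2})$ if $G<m+1$. If $G=m+1$, the bounds are $h^{7/4}$, $h^2|\ln h|$ and $h^2$ for $n=3$, $n=4$ and $n\ge5$ respectively. For every such walk and every $m\le n$, a chance-constrained example attains these orders, at levels depending on $h$.

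**Keywords** Stochastic optimal control, probability constraints, Lagrange relaxation, duality gap, Markov chain approximation, recurrence.

**AMS subject classification** 93E20, 90C46, 60G50.

## 1 Introduction

**Setting** Let $n,m,N\in\mathbb N^*$ and $T>0$, and set $h=T/N$ and $\delta=\sqrt h$. Let $U$ be a compact metric space and let $E$ be a finite subset of $\mathbb Z^n$ containing $0$. The state is $X_k=\delta Y_k$, where $Y_k\in\mathbb Z^n$ and $Y_0$ is given. If $Y_k=y$ and the decision is $a\in U$, the chain jumps to $y+\xi$ with probability

$$\pi(y,a,\xi)=p(\delta y,\xi)+\delta\,q(\delta y,a,\xi),\qquad \xi\in E. \tag{1.1}$$

Here $p(x,\cdot)$ is a centered probability distribution and $\sum_\xi q(x,a,\xi)=0$. This is a Markov chain approximation [3] of

$$\mathrm dX_t=f(X_t,u_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad f=\sum_\xi q\,\xi,\quad \sigma\sigma^\top=\sum_\xi p\,\xi\xi^\top .$$

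Any other fixed ratio between the space step and $\sqrt h$ reduces to this case by scaling.

A control $u$ is *pure* if each $u_k$ is a function of $(Y_0,\dots,Y_k)$. It is *relaxed* if it is drawn at random, at the initial time, among finitely many pure controls. Given $\ell:\mathbb R^n\times U\to\mathbb R$, $\phi:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and a level $z\in\mathbb R^m$, we define

$$V(z):=\inf_{u\text{ pure}}\ \mathbb E\Big[h\sum_{k=0}^{N-1}\ell(X_k,u_k)+\phi(X_N)\Big]\quad\text{s.t. }\ \mathbb E[g(X_N)]\ge z. \tag{1.2}$$

The infimum over relaxed controls is denoted by $V^{\rm r}(z)$. It is the value obtained by Lagrange relaxation, so that $V(z)-V^{\rm r}(z)$ is the *duality gap*.

We assume that the distributions $p(x,\cdot)$ belong to a compact set $\mathcal P$ of centered distributions on $E$, each of which generates an irreducible and aperiodic random walk on $\mathbb Z^n$. For $p\in\mathcal P$, let $p_j$ be the $j$-th convolution power of $p$, and let

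$$G(p):=\sum_{j\ge0}p_j(0),\qquad G:=\min_{p\in\mathcal P}G(p). \tag{1.3}$$

The number $G$ is infinite if and only if $n\le2$. We set $M=m+1$. If each set $\{q(x,a,\cdot):a\in U\}$ lies in an affine space of dimension $r<m$, one may take $M=r+1$ instead. Finally, we define

$$\omega(h):=\begin{cases}h^2&\text{if }G>M,\text{ or if }G=M\text{ and }n\ge5,\\ h^2|\ln h|&\text{if }G=M\text{ and }n=4,\\ h^{7/4}&\text{if }G=M\text{ and }n=3,\\ h^{3/2}&\text{if }G<M.\end{cases} \tag{1.4}$$

We prove that the gap is $O(\omega(h))$ at strictly feasible levels, provided that the data are bounded and that $p$, $q$ and $\ell$ are Lipschitz in $x$ (theorem 8). We also prove that this order is attained for every walk and every $m\le n$, with $M=m+1$ and at a level depending on $h$ (theorem 11).

**Context** Pfeiffer [5] compares dynamic programming, which approximates $V$, with Lagrange relaxation, which approximates $V^{\rm r}$. For one Lipschitz constraint, he shows that the continuous-time value function is convex in $z$ [5, Theorem 22]. For a discretized one-dimensional problem with a probability constraint, he observes numerically a very small gap [5, Section 6]. Our results say how much of the convexity survives discretization.

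The argument of [5] imitates a lottery by observing the noise during a time $\varepsilon$, with an error $O(\sqrt\varepsilon)$. Even with $\varepsilon=h$, this estimate is of order $h^{1/2}$. Pfeiffer, Tan and Zhou [6] obtain convergence rates of relaxed discrete problems towards the continuous problem. They point out that forbidding randomization may change the discrete value [6, Remark 2.7]. Ono, El Chamie, Pavone and Açıkmeşe [4] show that it is enough to mix $m+1$ controls and that the gain from mixing equals the duality gap. To our knowledge, the order of this gap with respect to the time step had not been determined.

We use three earlier ideas.

- Duality gaps of separable problems can be estimated with the Shapley–Folkman lemma, as in Aubin and Ekeland [1].
- Randomization at a recurrent state can be replaced by alternating decisions over successive visits, as Ross [7] did for long-run average criteria.
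- In a repeated game with discount factor $\beta$, a mixture of $M$ payoffs can be reproduced without randomization if $1/(1-\beta)\ge M$, by playing first the profile of largest weight. This is due to Sorin [8], see also [2].

In our problem, $G$ plays the role of $1/(1-\beta)$. However, successive visits to a state are not interchangeable, since the horizon is finite and each decision changes the law of the later visits. We overcome this by working only with the penalized problems, whose regularity is uniform with respect to the multiplier.

Section 2 establishes this regularity. Section 3 contains the upper bound and section 4 the example. The facts that we need on random walks are gathered in the appendix.

## 2 Regularity of the penalized problems

### 2.1 Assumptions and notation

The following assumption is in force up to remark 12.

**Assumption 1.** *For all $x$, $p(x,\cdot)\in\mathcal P$, and (1.1) defines a probability distribution. There exists $L>0$ such that:*

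1. *$q$, $\ell$, $\phi$ and $g$ are bounded by $L$;*
2. *$p$, $q$ and $\ell$ are $L$-Lipschitz in $x$, and $q$ and $\ell$ are continuous in $a$.*

The data may depend on $N$. The letters $C$ and $c$ denote positive constants which may change from line to line. In sections 2 and 3, they depend only on $n,m,T,E,\mathcal P$ and $L$. We always suppose that $N$ is large enough, in terms of the same quantities.

**Remark 2.** Consider the scheme (5.9) of [5] with $\sigma$ constant and $f$ bounded, continuous, and Lipschitz in $x$, on a translation-invariant triangulation with vertex set $\delta\mathbb Z^n$. Since the interpolation weights are Lipschitz, it has the form (1.1), with $q$ as in assumption 1. It is thus covered when its driftless walk is irreducible and aperiodic. In [5], the controls may depend on the noise rather than on the path of the chain. This leaves $V^{\rm r}$ unchanged and can only decrease $V$. Our lower bounds hold for these controls too, since purity is only used there through the fact that $u_0$ is deterministic.

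We write $\mathbf 1=(1,\dots,1)$ and $\nabla_iw(y)=w(y+e_i)-w(y)$. The family of all differences of order $d$ is $\nabla^dw$, and $\|\cdot\|$ is the supremum over all points and components. We set

$$Pw(y)=\sum_\xi p(\delta y,\xi)\,w(y+\xi).$$

Let $\chi\in\mathbb R^E$. If $\sum_\xi\chi(\xi)=0$, then $\sum_\xi\chi(\xi)w(y+\xi)$ is a combination of first differences of $w$ near $y$. If moreover $\sum_\xi\chi(\xi)\xi=0$, telescoping once more gives

$$\sum_\xi\chi(\xi)\,w(y+\xi)=\sum_{i,l,s}\chi_{ils}\,\nabla_i\nabla_lw(y+s), \tag{2.1}$$

where $s$ runs over a fixed finite set and the coefficients $\chi_{ils}$ are fixed linear functions of $\chi$.

### 2.2 A gradient estimate

**Lemma 3.** *Let $B,F\ge0$. Let $w_0,\dots,w_{N'}$, with $N'\le N$, be bounded, possibly vector-valued, functions on $\mathbb Z^n$ such that*

$$\|w_{j+1}-Pw_j\|\le B\delta\|\nabla w_j\|+hF.$$

*Then $\|\nabla w_j\|\le C_B(\|w_0\|+F)/\sqrt{j+1}$, where $C_B$ also depends on $B$.*

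*Proof.* We use the classical method of freezing the coefficients. Fix $\bar y$, let $\bar p=p(\delta\bar y,\cdot)$, and let $\bar P$ be the transition operator of the walk $\bar p$. Then

$$w_j=\bar P^jw_0+\sum_{i<j}\bar P^{j-1-i}\big[(P-\bar P)w_i+(w_{i+1}-Pw_i)\big]. \tag{2.2}$$

A first difference of $\bar P^tw$ at $\bar y$ has the form $\sum_y\psi(y)w(y)$, where $\psi$ is a translate of a first difference of $\bar p_t$. By lemma 14 in the appendix,

$$\sum_y\Big(|\psi(y)|+(1+|y-\bar y|)\,|\nabla\psi(y)|\Big)\le \frac C{\sqrt{t+1}}.$$

The function $(P-\bar P)w$ has the form (2.1), with $|\chi_{ils}(y)|\le C\delta|y-\bar y|$ and $\|\nabla\chi_{ils}\|\le C\delta$. One summation by parts therefore gives

$$\Big|\sum_y\psi(y)\,(P-\bar P)w(y)\Big|\le\frac{C\delta\|\nabla w\|}{\sqrt{t+1}}.$$

We insert these bounds into (2.2), use $jh\le T$, and take the supremum over $\bar y$:

$$\|\nabla w_j\|\le\frac{C(\|w_0\|+F)}{\sqrt{j+1}}+C(1+B)\,\delta\sum_{i<j}\frac{\|\nabla w_i\|}{\sqrt{j-i}}.$$

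For $\theta>0$, let $Z=\max_je^{-\theta jh}\sqrt{j+1}\,\|\nabla w_j\|$. Splitting the sum at $i=j/2$, we find

$$\delta\sum_{i<j}\frac{e^{-\theta(j-i)h}\sqrt{j+1}}{\sqrt{(j-i)(i+1)}}\le C\delta\sqrt j\,e^{-\theta jh/2}+C\delta\sum_{l\ge1}\frac{e^{-\theta lh}}{\sqrt l}\le\frac C{\sqrt\theta}.$$

Thus $Z\le C(\|w_0\|+F)+C(1+B)\theta^{-1/2}Z$. The lemma follows by taking $\theta$ large, depending on $B$. □

### 2.3 The loss of a decision

For a control $u$ starting from $y$ at time $k$, we set

$$J_k(y,u):=\mathbb E\Big[\Big(h\sum_{j=k}^{N-1}\ell(X_j,u_j)+\phi(X_N),\ -g(X_N)\Big)\Big]\in\mathbb R^{1+m}.$$

Let $\Lambda$ be the set of multipliers $\mu=(\mu_0,\dots,\mu_m)\ge0$ with sum $1$. For $\mu\in\Lambda$, the penalized value function $v_k^\mu(y):=\min_u\mu\cdot J_k(y,u)$ satisfies

$$v^\mu_k(y)=Pv^\mu_{k+1}(y)+\min_{a\in U}H(y,a,v^\mu_{k+1}), \tag{2.3}$$

where $H(y,a,w):=h\mu_0\,\ell(\delta y,a)+\delta\sum_\xi q(\delta y,a,\xi)\,w(y+\xi)$. The *loss* of the decision $a$ is

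$$A_k^\mu(y,a):=H(y,a,v^\mu_{k+1})-\min_{a'\in U}H(y,a',v^\mu_{k+1})\ge0.$$

By telescoping, every pure or relaxed control satisfies

$$\mu\cdot J_k(y,u)=v_k^\mu(y)+\mathbb E\Big[\sum_{j=k}^{N-1}A_j^\mu(Y_j,u_j)\Big]. \tag{2.4}$$

The next proposition is the source of the two main exponents. Postponing a decision by one step changes its loss by $O(h^2)$. Moving it to a neighbouring point changes its loss by $O(h^{3/2})$.

**Proposition 4.** *For all $\mu\in\Lambda$, $a\in U$, $y,y'\in\mathbb Z^n$ and $k,k'\le N/2$,*

$$|A_k^\mu(y,a)-A_{k'}^\mu(y',a)|\le C\big(h^2|k-k'|+h\delta\,|y-y'|\big). \tag{2.5}$$

*Proof.* We omit $\mu$. Since $\sum_\xi q=0$, assumption 1 gives

$$|H(y,a,w)|\le C(h+\delta\|\nabla w\|), \tag{2.6}$$

$$|H(y+e_i,a,w)-H(y,a,w)|\le C(h\delta+h\|\nabla w\|+\delta\|\nabla^2w\|), \tag{2.7}$$

$$|H(y,a,w)-H(y,a,w')|\le C\delta\|\nabla(w-w')\|. \tag{2.8}$$

The same bounds hold for $\min_aH$. We apply lemma 3 three times, backwards in time.

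(a) By (2.3) and (2.6), the lemma applies to $v$, starting at time $N$, with $F=C$. Hence $\|\nabla v_k\|\le C\delta$ for $k\le7N/8$.

(b) By (2.1) and the Lipschitz continuity of $p$, we have $\|\nabla Pw-P\nabla w\|\le C\delta\|\nabla^2w\|$. With (2.7) and (a), the lemma applies to $\nabla v$, starting at time $\lfloor7N/8\rfloor$, with $\|w_0\|+F\le C\delta$. Hence $\|\nabla^2v_k\|\le Ch$ for $k\le3N/4$.

(c) Since $p$ is centered, (2.1) gives $\|Pw-w\|\le C\|\nabla^2w\|$. By (2.3), (2.6), (a) and (b), we obtain $\|v_k-v_{k+1}\|\le Ch$ for $k+1\le3N/4$. By (2.8), the lemma applies to these time differences with $F=0$. Hence $\|\nabla(v_k-v_{k+1})\|\le Ch\delta$ for $k\le5N/8$.

Using (2.7) and (2.8) again, $H(y,a,v_{k+1})$ changes by $O(h\delta)$ when $y$ changes by one unit, and by $O(h^2)$ when $k$ does. So does its minimum over $a$, which proves (2.5). □

### 2.4 Visits of the controlled chain

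**Lemma 5.** *Consider any control starting from $y$ at time $k$. Let $j\le\min(1/\delta,N-k)$, let $y'\in\mathbb Z^n$ and let $\bar p=p(\delta y',\cdot)$. Then*

$$\mathbb P[Y_{k+j}=y']\le C(j+1)^{-n/2},\qquad\big|\mathbb P[Y_{k+j}=y']-\bar p_j(y'-y)\big|\le C\delta\,(j+1)^{(1-n)/2}.$$

*Proof.* We take $k=0$ to simplify the notation. Let $\psi_l(s)=\bar p_l(y'-s)$. Telescoping $\mathbb E[\psi_{j-i}(Y_i)]$ gives

$$\mathbb P[Y_j=y']-\bar p_j(y'-y)=\sum_{i<j}\mathbb E\Big[\sum_\xi\big(\pi(Y_i,u_i,\xi)-\bar p(\xi)\big)\,\psi_{j-1-i}(Y_i+\xi)\Big].$$

By (1.1), (2.1) and lemma 14, the inner sum is bounded in absolute value by

$$C\delta\,(j-i)^{-(n+1)/2}\Big(1+\frac{|Y_i-y'|}{\sqrt{j-i}}\Big)^{-n-1}.$$

Let $Z$ be the maximum of $(i+1)^{n/2}\,\mathbb P[Y_i=s]$ over all $s$ and all admissible times $i$. The expectation of the last expression is at most $C\delta(j+1)^{-(n+1)/2}$ if $i<j/2$. If $i\ge j/2$, summing over the values of $Y_i$ bounds it by $C\delta Z(j+1)^{-n/2}(j-i)^{-1/2}$. Therefore

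$$\big|\mathbb P[Y_j=y']-\bar p_j(y'-y)\big|\le C\delta(1+Z)(j+1)^{(1-n)/2}.$$

Since $\|\bar p_j\|\le C(j+1)^{-n/2}$ and $j\le1/\delta$, this implies $Z\le C+C\sqrt\delta\,(1+Z)$. Thus $Z\le C$, and both estimates follow. □

## 3 Upper bound

We write $\omega=\omega(h)$ and introduce the sets

$$\begin{aligned}\mathcal C_k(y)&:=\operatorname{conv}\{J_k(y,u):u\text{ pure}\}+\mathbb R_+^{1+m},\\ \mathcal C_k(y,a)&:=\operatorname{conv}\{J_k(y,u):u\text{ pure},\ u_k=a\}+\mathbb R_+^{1+m}.\end{aligned}$$

They are closed, since the pure controls form a finite product of copies of $U$ on which $J_k$ is continuous. They satisfy

$$\mathcal C_k(y)=\operatorname{conv}\bigcup_{a}\mathcal C_k(y,a),\qquad\mathcal C_k(y,a)=(h\ell(\delta y,a),0)+\sum_\xi\pi(y,a,\xi)\,\mathcal C_{k+1}(y+\xi). \tag{3.1}$$

By (2.4) and the separation theorem,

$$\zeta\in\mathcal C_k(y,a)\iff\mu\cdot\zeta\ge v_k^\mu(y)+A_k^\mu(y,a),\quad\forall\mu\in\Lambda. \tag{3.2}$$

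### 3.1 Removing the randomization of one decision

In this subsection, $k\le N/4$ and $y$ are fixed. We write $J(u)$, $v^\mu$ and $A^\mu(a)$ for $J_k(y,u)$, $v_k^\mu(y)$ and $A_k^\mu(y,a)$. The first lemma builds a nearly optimal control which repeats its first decision at least $M$ times on average.

**Lemma 6.** *For all $\nu\in\Lambda$, there exist $a^\nu\in U$ and $\zeta^\nu\in\mathbb R^{1+m}$ such that*

$$\nu\cdot\zeta^\nu\le v^\nu+C\omega\qquad\text{and}\qquad\mu\cdot\zeta^\nu\ge v^\mu+MA^\mu(a^\nu)-C\omega,\quad\forall\mu\in\Lambda. \tag{3.3}$$

*Proof.* Let $a=a^\nu$ be such that $A^\nu(a)=0$, and let $K\le1/\delta$ be an integer. We define two pure controls.

- The control $u'$ chooses $a$ at each visit to $y$ up to time $k+K$.
- The control $u''$ chooses $a$ during the first $2M$ steps, whatever the state.

At all other times, both take a decision whose loss for $\nu$ is zero. Under $u'$, let

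$$\Gamma=\sum_{j=0}^K\mathbb P[Y_{k+j}=y],\qquad\Theta=\sum_{j=0}^Kj\,\mathbb P[Y_{k+j}=y].$$

The losses being nonnegative, (2.4) and proposition 4 give, for all $\mu\in\Lambda$,

$$\begin{aligned}\mu\cdot J(u')&\ge v^\mu+\Gamma A^\mu(a)-Ch^2\Theta,&\qquad\nu\cdot J(u')&\le v^\nu+Ch^2\Theta,\\ \mu\cdot J(u'')&\ge v^\mu+2MA^\mu(a)-Ch\delta,&\nu\cdot J(u'')&\le v^\nu+Ch\delta.\end{aligned}$$

Set $\beta=(M-\Gamma)_+/M$ and $\zeta^\nu=(1-\beta)J(u')+\beta J(u'')$. We have $(1-\beta)\Gamma+2M\beta\ge M$. Hence (3.3) holds with $h^2\Theta+h\delta\beta$ in place of $\omega$, and it remains to choose $K$.

If $G<M$, we take $K=0$. The error is at most $h\delta$.

If $G>M$, the compactness of $\mathcal P$ provides $K$, independent of $N$, such that $\min_{p\in\mathcal P}\sum_{j\le K}p_j(0)>M$. By lemma 5, $\Gamma\ge M$ for $N$ large. Thus $\beta=0$ and $\Theta\le C$.

If $G=M$, then $n\ge3$, and we take $K=\lfloor1/\delta\rfloor$. Lemmas 5 and 14 give

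$$\beta\le CK^{1-n/2}+C\delta\sum_{j=0}^K(j+1)^{(1-n)/2},\qquad\Theta\le C\sum_{j=1}^Kj^{1-n/2}.$$

Up to a constant, $(\beta,\Theta)$ is thus bounded by $(h^{1/4},h^{-1/4})$ if $n=3$, by $(\delta,|\ln h|)$ if $n=4$, and by $(\delta,1)$ if $n\ge5$. In all cases, $h^2\Theta+h\delta\beta\le C\omega$. □

**Lemma 7.** *For all $\zeta\in\mathcal C_k(y)$, there exists $a\in U$ such that $\zeta+C\omega\mathbf 1\in\mathcal C_k(y,a)$.*

*Proof.* For all $\mu\in\Lambda$, the first inequality of (3.3) gives $\mu\cdot(\zeta+C\omega\mathbf 1)\ge\mu\cdot\zeta^\mu$. By separation, $\zeta+C\omega\mathbf 1$ lies in the closure of $\operatorname{conv}\{\zeta^\nu:\nu\in\Lambda\}+\mathbb R_+^{1+m}$. There is therefore a finite convex combination such that

$$\zeta+2C\omega\mathbf 1\ge\sum_i\alpha_i\zeta^{\nu_i}. \tag{3.4}$$

With $a_i=a^{\nu_i}$, the second inequality of (3.3) yields

$$\mu\cdot\zeta+3C\omega\ge v^\mu+M\sum_i\alpha_iA^\mu(a_i),\quad\forall\mu\in\Lambda. \tag{3.5}$$

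We may assume that at most $M$ weights are non-zero. Indeed, any convex combination of points of $\mathbb R\times\mathbb R^{M-1}$ can be replaced by a combination of at most $M$ of them, without increasing the first coordinate or changing the others. To see this, take a basic optimal solution of the corresponding linear program. If $M=m+1$, we apply this fact to the points $\zeta^{\nu_i}$ in (3.4). If $M=r+1$, we apply it to the points $(\ell(\delta y,a_i),q(\delta y,a_i,\cdot))$. In this second case the right-hand side of (3.5) does not increase for any $\mu$, since $A^\mu$ is affine in $(\ell,q)$ and non-decreasing in $\ell$.

One of the weights then satisfies $M\alpha_i\ge1$. Since the losses are nonnegative, (3.5) and (3.2) show that $a=a_i$ is suitable. □

### 3.2 Removing all the randomization

We use the Shapley–Folkman lemma [10]: if $S_1,\dots,S_I$ are subsets of $\mathbb R^d$, every point of $\sum_i\operatorname{conv}S_i$ can be written $\sum_i\zeta_i$, with $\zeta_i\in\operatorname{conv}S_i$ for all $i$ and $\zeta_i\in S_i$ for all but at most $d$ indices.

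**Theorem 8.** *Under assumption 1, there exists $C$ such that for all large $N$, all $Y_0\in\mathbb Z^n$ and all $z\in\mathbb R^m$,*

$$V\big(z-C\omega(h)\mathbf 1\big)\le V^{\rm r}(z)+C\omega(h). \tag{3.6}$$

*If moreover $V^{\rm r}(z+\eta\mathbf 1)<+\infty$ for some $\eta\ge C\omega(h)$, then*

$$0\le V(z)-V^{\rm r}(z)\le C(1+1/\eta)\,\omega(h). \tag{3.7}$$

*Proof.* We may assume that $V^{\rm r}(z)$ is finite. Since $\mathcal P$ is compact and contains no Dirac mass, all the transition probabilities are bounded by some $\rho<1$ independent of $N$.

We build a pure control forward in time. Suppose that the decisions before time $k$ have been chosen. They determine the expected running cost $\ell_k$ paid before time $k$, and the probability $\mathbb P[\gamma]\le\rho^k$ of each path $\gamma=(\gamma_0,\dots,\gamma_k)$. Let

$$\mathcal K_k:=(\ell_k,0)+\sum_\gamma\mathbb P[\gamma]\,\mathcal C_k(\gamma_k).$$

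We start from $\zeta_0=(V^{\rm r}(z),-z)\in\mathcal K_0$.

Let $\zeta_k\in\mathcal K_k$. By (3.1) and the Shapley–Folkman lemma, $\zeta_k=(\ell_k,0)+\sum_\gamma\mathbb P[\gamma]\,\zeta_\gamma$, where $\zeta_\gamma\in\mathcal C_k(\gamma_k)$, and where all but at most $m+1$ of the points $\zeta_\gamma$ belong to some set $\mathcal C_k(\gamma_k,a_\gamma)$.

Each exceptional point enters such a set after the addition of $\epsilon_k\mathbf 1$. For $k\le N/4$, we can take $\epsilon_k=C\omega$, by lemma 7. For $k>N/4$, we can take $\epsilon_k=C$, since $J_k$ is bounded. We choose the decision $a_\gamma$ after the path $\gamma$. By (3.1),

$$\zeta_{k+1}:=\zeta_k+(m+1)\rho^k\epsilon_k\mathbf 1\in\mathcal K_{k+1}.$$

At the end we have a pure control $u$, and $\mathcal K_N=J_0(Y_0,u)+\mathbb R_+^{1+m}$. Hence

$$J_0(Y_0,u)\le\zeta_N\le\zeta_0+C(\omega+\rho^{N/4})\mathbf 1,$$

which proves (3.6).

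Finally, (3.6) gives $V(z)\le V^{\rm r}(z+C\omega\mathbf 1)+C\omega$. By convexity of $V^{\rm r}$,

$$V^{\rm r}(z+C\omega\mathbf 1)-V^{\rm r}(z)\le\frac{C\omega}\eta\big(V^{\rm r}(z+\eta\mathbf 1)-V^{\rm r}(z)\big).$$

The cost being bounded, (3.7) follows after enlarging $C$. □

## 4 Lower bound

### 4.1 A chance-constrained example

Let $1\le m\le n$ and $M=m+1$. Let $p$ be any centered, irreducible and aperiodic distribution on $E$. We take $\mathcal P=\{p\}$, so that $G=G(p)$.

The discretization of the drift is also arbitrary. It is given by a mapping $\bar q$ from the unit ball of $\mathbb R^n$ to $\mathbb R^E$, Lipschitz uniformly in $N$, such that

$$\bar q(0,\cdot)=0,\qquad\sum_\xi\bar q(f,\xi)=0,\qquad\sum_\xi\bar q(f,\xi)\,\xi=f,\qquad p+\delta\bar q\ge0.$$

Let $\sigma_i^2=\sum_\xi p(\xi)\xi_i^2$, and fix $b\ge3$ such that $b^2>T\max_i\sigma_i^2$. We take $U=\{0,1,\dots,m\}$, $Y_0=0$, $\phi=0$, and $q(x,a,\cdot)=\bar q(f(x,a),\cdot)$. The decision $0$ has no drift and no cost. For $a,i\in\{1,\dots,m\}$,

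$$f(x,a)=(1-|x|)_+\,e_a,\qquad\ell(x,a)=1+\kappa\min(|x|,1),\qquad g_i(x)=\mathbf 1_{\{x_i\ge b\}}. \tag{4.1}$$

The constant $\kappa$ is fixed in lemma 9. In this section, constants may depend on all these data, but not on $N$.

The controller pays for pushing the state towards the targets. We first show that the cheapest way to do so is to push at the origin and at time $0$.

Let $w_k(y)=\sum_sp_{N-k}(s)\,g(\delta(y+s))$. The level reached without pushing is $z^0:=w_0(0)$. Let $\varepsilon_1,\dots,\varepsilon_m$ be the canonical basis of $\mathbb R^m$, and let $\varepsilon_0=0$. We define $m\times m$ matrices $D_k(y)$ by

$$D_k(y)\,\varepsilon_a=\frac1\delta\sum_\xi q(\delta y,a,\xi)\,w_{k+1}(y+\xi),$$

and we set $D=D_0(0)$. Since $w_k=Pw_{k+1}$, every control satisfies

$$\mathbb E[g(X_N)]=z^0+h\sum_{k<N}\mathbb E\big[D_k(Y_k)\,\varepsilon_{u_k}\big]. \tag{4.2}$$

**Lemma 9.** *The following statements hold for $N$ large.*

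1. *The matrices $D_k(y)$ are uniformly bounded, $|D_k(0)-D|\le Ckh$, and $D$ converges to a diagonal matrix with positive diagonal. In particular, $\lambda:=(D^\top)^{-1}\mathbf 1$ satisfies $c\mathbf 1\le\lambda\le C\mathbf 1$.*

2. *For a suitable $\kappa$ independent of $N$, the reduced cost $R_k(y,a):=\ell(\delta y,a)-\lambda\cdot D_k(y)\varepsilon_a$ satisfies $R_k(y,0)=0$ and, for $a\ne0$,*
$$R_k(y,a)\ge c\big(kh+\min(\delta|y|,1)\big),\qquad R_k(0,a)\le Ckh. \tag{4.3}$$

3. *Some relaxed control satisfies $\mathbb E[g(X_N)]\ge z^0+c\mathbf 1$.*

*Proof.* (a) Let $\delta|y|\le2$ and $j=N-k$. Since $g$ vanishes for $|x|<3$, only displacements of length at least $1/\delta$ contribute to $w_k(y)$. Lemma 14 gives, for each fixed $d\ge0$,

$$|\nabla^dw_k(y)|\le C(j+1)^{-d/2}\big(\delta\sqrt{j+1}\big)^{d+1}=C\delta^d\sqrt{(j+1)h}. \tag{4.4}$$

Let $\bar w_i(t,x)$ be the probability that a Gaussian variable with mean $x_i$ and variance $\sigma_i^2(T-t)$ exceeds $b$. This function is smooth on $[0,T]\times\{|x|<3\}$. The error $w_k(y)-\bar w(kh,\delta y)$ tends to $0$, uniformly in $k$ and in $\delta|y|\le2$. This follows from the central limit theorem away from time $T$, and from (4.4) with $d=0$ near time $T$.

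The scaled differences $\delta^{-d}\nabla^d$ of this error are bounded, by (4.4). Moreover, for any function $\psi$ and any $l\in\mathbb N^*$,

$$|\nabla_i\psi(y)|\le\frac2l\sup|\psi|+l\sup|\nabla_i^2\psi|,$$

the suprema being taken on the segment $[y,y+le_i]$. We apply this with $l\delta$ close to an arbitrarily small constant. By induction on $d$, the scaled differences of each order of the error tend to $0$, uniformly in $k$ and in $\delta|y|\le3/2$.

(b) Let $\varphi_i(t)=\partial_i\bar w_i(t,0)$. We use (a), formula (2.1), the moment conditions on $\bar q$, and the equations $w_{k+1}-w_k=(I-P)w_{k+1}$ and $\partial_t\bar w_i=-\frac12\sigma_i^2\partial_i^2\bar w_i$. They give, uniformly in $k$ and $y$,

$$D_k(y)=(1-\delta|y|)_+\operatorname{diag}\big(\partial_i\bar w_i(kh,\delta y)\big)+o(1), \tag{4.5}$$

$$h^{-1}\big(D_{k+1}(0)-D_k(0)\big)=\operatorname{diag}\big(\varphi_i'(kh)\big)+o(1). \tag{4.6}$$

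Since $\varphi_i(0)>0$, this proves the first statement.

(c) The number $\varphi_i(t)$ is the density at $b$ of a centered Gaussian variable whose variance $\sigma_i^2(T-t)$ is less than $b^2$. Hence $\varphi_i'<0$ on $[0,T)$, and $\varphi_i(0)-\varphi_i(t)\ge ct$ on $[0,T]$. Summing (4.6), we get for $a\ne0$

$$ckh\le\lambda\cdot(D-D_k(0))\,\varepsilon_a\le Ckh.$$

The matrix $D_k(y)$ vanishes for $\delta|y|\ge1$. By (4.4) and the Lipschitz continuity of $q$, there is thus a constant $C_1$, independent of $\kappa$, such that

$$|\lambda\cdot(D_k(0)-D_k(y))\,\varepsilon_a|\le C_1\min(\delta|y|,1).$$

Since $\lambda\cdot D\varepsilon_a=1$, we obtain (4.3) with $\kappa=C_1+1$.

(d) Draw $a$ uniformly in $\{1,\dots,m\}$ and keep it at all times. The main term of (4.5) is nonnegative, and its diagonal entries are at least $c$ for $kh\le T/2$ and $\delta|y|\le1/2$. Since $\mathbb E|X_k|^2\le Ckh$, we have $\mathbb P[|X_k|\le1/2]\ge1/2$ for $kh\le c$. The third statement then follows from (4.2). □

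### 4.2 Estimate of the gap

For $S\in(0,m)$, we consider the level

$$z=z^0+hDs,\qquad\text{where }s=\frac Sm\mathbf 1. \tag{4.7}$$

Roughly speaking, it requires an expected number $S$ of pushes, shared equally between the $m$ directions. By (4.2), the cost of a control $u$ is $\lambda\cdot(z-z^0)+h\Phi(u)$, where

$$\Phi(u):=\frac1h\,\lambda\cdot\big(\mathbb E[g(X_N)]-z\big)+\sum_{k<N}\mathbb E[R_k(Y_k,u_k)]. \tag{4.8}$$

All the terms of (4.8) are nonnegative if $u$ is feasible. Let $K=\lfloor1/\delta\rfloor$. We count the early pushes at the origin with

$$\alpha_k:=\mathbb E\big[\mathbf 1_{\{Y_k=0\}}\,\varepsilon_{u_k}\big]\in\mathbb R^m_+,\qquad\alpha:=\sum_{k=0}^K\alpha_k.$$

**Lemma 10.** *Every feasible control satisfies*

$$h\sum_{k=0}^Kk\,|\alpha_k|_1\le C\Phi(u)\qquad\text{and}\qquad\delta\,|\alpha-s|_1\le C\Phi(u). \tag{4.9}$$

*If $S\le S_0$ for some fixed $S_0<G$, there is a feasible relaxed control such that $\Phi(u)\le Ch$.*

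*Proof.* The first inequality follows from (4.3). For the second one, let $\Omega_k$ be the event $\{k>K\text{ or }Y_k\ne0\}$. By (4.2) and (4.7),

$$D(\alpha-s)=\frac{\mathbb E[g(X_N)]-z}h-\sum_{k\le K}(D_k(0)-D)\,\alpha_k-\sum_{k<N}\mathbb E\big[\mathbf 1_{\Omega_k}D_k(Y_k)\,\varepsilon_{u_k}\big].$$

The first term on the right is $O(\Phi(u))$, because it is nonnegative and $\lambda\ge c\mathbf 1$. The second is $O(\Phi(u))$ by the first inequality. On $\Omega_k\cap\{u_k\ne0\}$, we have $R_k\ge c\delta$, so the third is $O(\Phi(u)/\delta)$. Since $D^{-1}$ is bounded, (4.9) is proved.

Fix now $K_0$ such that $\sum_{k\le K_0}p_k(0)>S_0$. For $a\ne0$, let $u^a$ choose $a$ at each visit to the origin up to time $K_0$, and $0$ otherwise. Let $\Gamma_a$ be the expected number of these visits. By lemma 5, $\Gamma_a\ge S_0+c$. By lemma 9, the total reduced cost of $u^a$ is $O(h)$, and $u^a$ reaches the level $z^0+h\Gamma_aD\varepsilon_a+O(h^2)$.

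We use $u^a$ with probability $(S/m+C_2h)/\Gamma_a$, and the null control with the remaining probability, which is positive for $N$ large. Then

$$\mathbb E[g(X_N)]-z=C_2h^2D\mathbf 1+O(h^2),$$

where the bound on the remainder does not depend on $C_2$. Since $D\mathbf 1\ge c\mathbf 1$, this control is feasible for a large fixed $C_2$, and $\Phi=O(h)$. □

**Theorem 11.** *Let $1\le m\le n$, let $p$ and $\bar q$ be as in subsection 4.1, and let $\omega$ be defined by (1.4) with $G=G(p)$ and $M=m+1$. The example (4.1) satisfies assumption 1. There exist $c>0$ and $\eta>0$ such that, for every large $N$, some level $z$ satisfies*

$$V^{\rm r}(z+\eta\mathbf 1)<+\infty\qquad\text{and}\qquad V(z)-V^{\rm r}(z)\ge c\,\omega(h).$$

*Proof.* Assumption 1 is clear from (4.1). We take $z$ of the form (4.7). Then $z=z^0+O(h)$, and strict feasibility follows from lemma 9.

Let $u$ be a feasible pure control. Its first decision is deterministic, so that $\alpha_0\in\{\varepsilon_0,\dots,\varepsilon_m\}$. It suffices to show that $\Phi(u)$ exceeds the relaxed minimum of $\Phi$ by $c\,\omega(h)/h$.

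(a) *The cases where $\omega(h)=h^2$.* Let $S=1/2$. Consider the relaxed control which chooses each $a\ne0$ with probability $1/(2m)$ at time $0$, and never pushes otherwise. It reaches exactly the level $z$, with $\Phi=0$. On the other hand, by (4.9),

$$\frac12\le|\alpha_0-s|_1\le|\alpha-s|_1+\sum_{k=1}^K|\alpha_k|_1\le\frac{C\Phi(u)}h.$$

Thus $\Phi(u)\ge ch$.

In the remaining cases, $n\ge3$. Let $\tau(j)=\sum_{k>j}p_k(0)$. If $u_0=0$, lemma 5 gives, for all $j\le K$,

$$\sum_{k\le j}|\alpha_k|_1\le\sum_{k=1}^j\mathbb P[Y_k=0]\le G-1-\tau(j)+C\delta|\ln h|. \tag{4.10}$$

We will choose $S\le S_0<G$. By lemma 10, the relaxed minimum of $\Phi$ is then $O(h)=o(\omega(h)/h)$, and it is enough to prove that $\Phi(u)\ge c\,\omega(h)/h$.

(b) *The case $G<m+1$.* Fix $S$ such that $G-1<S<\min(G,m)$. If $u_0=a\ne0$, the $a$-th component of $\alpha$ is at least $1$, whereas that of $s$ is $S/m<1$. If $u_0=0$, then $|\alpha|_1\le G-1+o(1)$ by (4.10), whereas $|s|_1=S$. In both situations $|\alpha-s|_1\ge c$. By (4.9), $\Phi(u)\ge c\delta$.

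(c) *The case $G=m+1$ and $n\in\{3,4\}$.* By (A.1), there is $c_1>0$ such that $\tau(j)\ge c_1(j+1)^{1-n/2}$ for all $j$. Let $\epsilon=c_1h^{1/4}/4$ and $S=m-\epsilon$, so that we can take $S_0=m$.

If $|\alpha-s|_1\ge\epsilon/m$, then (4.9) gives $\Phi(u)\ge ch^{3/4}$, which is enough in both dimensions. Otherwise we must have $u_0=0$, since the components of $s$ are equal to $1-\epsilon/m$. We also have $|\alpha|_1\ge m-2\epsilon$. Subtracting (4.10) and using $G-1=m$, we obtain

$$\sum_{j<k\le K}|\alpha_k|_1\ge\tau(j)-2\epsilon-C\delta|\ln h|,\qquad\forall j\le K. \tag{4.11}$$

If $n=3$, this is impossible. Indeed, for $j=K$ the left-hand side is zero and the right-hand side is at least $(c_1/2-o(1))h^{1/4}$.

If $n=4$, we sum (4.11) over $0\le j\le h^{-1/8}$:

$$\sum_{k\le K}k\,|\alpha_k|_1\ge\sum_{j\le h^{-1/8}}\frac{c_1}{j+1}-o(1)\ge c\,|\ln h|.$$

By (4.9), $\Phi(u)\ge ch|\ln h|$. □

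### 4.3 Consequences

**Remark 12.**

1. Trivial constraints can be added to the example. Hence, for $n\le2$, the worst-case gap is of order $h^2$ for every $m$. This covers the problem and the scheme of [5, Section 6], if the domain is not truncated and the steps are refined with a fixed ratio between the space step and $\sqrt h$.

2. If $p$ is constant and $q$ is a linear function of the drift, one can take $M=\min(m,n)+1$. Theorems 8 and 11 then give the exact worst-case order for all $m$ and $n$.

3. Centered finite differences correspond to $p(\pm e_i)=\theta/(2n)$, $p(0)=1-\theta$ and $\bar q(f,\pm e_i)=\pm f_i/2$, where $\theta\in(0,1)$ is the CFL number. For $n=3$, we have $G=G_3/\theta$, where $G_3=1.516\ldots$ is the value for the simple random walk [9]. With one constraint, the worst-case gap is thus of order $h^2$ for $\theta<G_3/2=0.758\ldots$, of order $h^{7/4}$ at this value, and of order $h^{3/2}$ above it.

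**Remark 13.** Theorem 8 fails if the control acts on a degenerate volatility, even for Lipschitz terminal data. Let $p$ be a walk on $\mathbb Z^3$ with $G(p)<2$, and let $x=(x',x'')\in\mathbb R^3\times\mathbb R^3$, with $X_0=0$. There are two decisions. One moves $x'$ by $\delta\xi$, where $\xi$ has law $p$, and the other moves $x''$ in the same way. Take $\ell=0$ and

$$\phi=\min(|x'|,|x''|,1),\qquad g=\big(\min(|x'|/\epsilon,1),\ \min(|x''|/\epsilon,1)\big),\qquad z_1=z_2\in\Big(1-\frac1{G(p)},\frac12\Big).$$

For a small fixed $\epsilon$, the central limit theorem shows that the fair mixture of the two constant controls is strictly feasible. Hence $V^{\rm r}(z)=0$.

Consider a feasible pure control, and suppose that it moves $x'$ first. With probability at least $1/G(p)$, this component never returns to $0$. Moreover, $\mathbb P[X_N''\ne0]\ge z_2$. Therefore $V(z)\ge(z_2+1/G(p)-1)\sqrt h$, which is the order suggested by the argument of [5].

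**Conclusion** For the schemes (1.1), Lagrange relaxation is more accurate than the continuous-time argument suggests: at strictly feasible levels, its error is always $O(h^{3/2})$. No choice of the walk makes the worst-case error $o(h^2)$. In dimension three or more, the order depends on the walk and on the number of constraints. Our lower bounds concern the worst level $z$, and the gap may be much smaller at a typical level. We have not treated non-degenerate controlled volatilities, periodic walks, or space steps much smaller than $\sqrt h$.

## A Appendix: generalities on random walks

The material of this appendix is classical. Let $p\in\mathcal P$, with covariance matrix $\Sigma$. The local limit theorem [9, Section 7] gives

$$\lim_{j\to\infty}j^{n/2}p_j(0)=(2\pi)^{-n/2}(\det\Sigma)^{-1/2}>0. \tag{A.1}$$

In particular, $G(p)$ is finite if and only if $n\ge3$. The mapping $p\mapsto G(p)$ is lower semi-continuous, so the minimum in (1.3) is attained. We include a proof of the next estimate because we need it uniformly on $\mathcal P$.

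**Lemma 14.** *For all $d,l\in\mathbb N$, there exists $C$ such that for all $p\in\mathcal P$, $j\ge0$ and $y\in\mathbb Z^n$,*

$$|\nabla^dp_j(y)|\le C(j+1)^{-(n+d)/2}\Big(1+\frac{|y|}{\sqrt{j+1}}\Big)^{-l}.$$

*Proof.* The case $j=0$ is trivial, so let $j\ge1$. Let $\hat p$ be the characteristic function of $p$. By irreducibility and aperiodicity, there is $c>0$ such that

$$1-|\hat p(\theta)|^2=\sum_{\xi,\xi'}p(\xi)p(\xi')\big(1-\cos(\theta\cdot(\xi-\xi'))\big)\ge c|\theta|^2,\qquad\forall\theta\in[-\pi,\pi]^n.$$

The same inequality holds with $c/4$ for all $p'\ge p/2$, and these distributions form a neighbourhood of $p$. By compactness, $|\hat p(\theta)|\le e^{-c|\theta|^2}$ uniformly on $\mathcal P$.

The derivatives of $\hat p$ of each order are bounded. Those of first order are $O(|\theta|)$, since $p$ is centered. By the chain rule, a derivative of order $t$ of $\hat p^{\,j}$ is thus bounded by a finite sum of terms

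$$C(j|\theta|)^{t_1}j^{t_2}e^{-cj|\theta|^2},\qquad t_1+2t_2\le t,$$

and hence by $Cj^{t/2}e^{-cj|\theta|^2/2}$.

The Fourier transform of a component of $\nabla^dp_j$ is the product of $\hat p^{\,j}$ and a trigonometric polynomial vanishing to order $d$ at $0$. By the Leibniz rule, its derivatives of order $t$ are bounded by $Cj^{(t-d)/2}e^{-cj|\theta|^2/4}$. Fourier inversion and $t$ integrations by parts give

$$|y|^t\,|\nabla^dp_j(y)|\le Cj^{(t-d-n)/2}.$$

The cases $t=0$ and $t=l$ together prove the lemma. □

## References

[1] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1(3):225–245, 1976.

[2] D. Fudenberg and E. Maskin. On the dispensability of public randomization in discounted repeated games. *J. Econom. Theory*, 53(2):428–438, 1991.

[3] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer, second edition, 2001.

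[4] M. Ono, M. El Chamie, M. Pavone, and B. Açıkmeşe. Mixed strategy for constrained stochastic optimal control. arXiv:1607.01478, 2016.

[5] L. Pfeiffer. Two approaches to constrained stochastic optimal control problems. SFB-Report No. 2015-007, Graz, 2015.

[6] L. Pfeiffer, X. Tan, and Y. Zhou. Duality and approximation of stochastic optimal control problems under expectation constraints. arXiv:2007.00561, 2020.

[7] K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Oper. Res.*, 37(3):474–477, 1989.

[8] S. Sorin. On repeated games with complete information. *Math. Oper. Res.*, 11(1):147–160, 1986.

[9] F. Spitzer. *Principles of Random Walk.* Springer, second edition, 1976.

[10] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1):25–38, 1969.
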